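\documentclass[10pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ee}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\1}{\mathbf{1}}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\supp}{supp}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{hypo}[thm]{Hypothesis}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

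\title[Observability with switching sensor sets]{An algebraic criterion for observability with sensor sets that switch once}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Observability, moving sensor sets, mean thickness, higher order parabolic equation, backward uniqueness,
Lebeau-Robbiano strategy}
\subjclass[2020]{Primary 93B07; Secondary 35K25, 35A02, 30D15}

\begin{document}

\begin{abstract}
A parabolic equation on $\RR^d$ with a homogeneous, strongly elliptic, constant coefficient symbol is observed on a set
$\Omega_1$ and directly afterwards on a set $\Omega_2$. We determine for which symbols thickness of $\Omega_1\cup\Omega_2$
characterizes final-state observability in $L^p$, $p<\infty$. For arbitrary measurable sets, this is the case exactly if $d=1$
and the order is at least four. If $\Omega_1$ is a union of balls of a common radius, it is the case exactly if the symbol is a
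proper power of a polynomial of even degree. These are also exactly the symbols for which backward uniqueness fails outside a
ball. In addition, the two switching half-lines considered by Gabel and Seelmann are shown to give observability.
\end{abstract}

\maketitle

\section{Introduction}

A parabolic equation on $\RR^d$ is \emph{final-state observable} if the norm of every solution at the final time can be bounded
by what is seen of it on prescribed sensor sets $\Omega(t)$. For a fixed sensor set, this is characterized by \emph{thickness},
see \cite{EV,WWZZ} for the heat equation and \cite{GST} for operators of higher order. For moving sensors, thickness on average
in time, called \emph{mean} or \emph{integral thickness}, is necessary \cite{BEP,BGST}, while uniform thickness of the sets
$\Omega(t)$ themselves on a set of times of positive measure is sufficient \cite{BEP,GS}. Gabel and Seelmann
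\cite[Remark~2.6]{GS} illustrate the gap between these conditions by two complementary half-lines that are used one after the
other, and they leave open whether this family gives observability. Recently, Wang and Zhang \cite[Theorem~5.3]{WZ} have shown
that mean thickness is not sufficient for the heat equation on the line.

The present work treats the problem behind this example, in which one sensor set is replaced by another and neither has to be
thick. It turns out that the heat equation is not a reliable model here. For $\partial_t+\partial_x^4$ on the line, mean
thickness is sufficient for all such pairs of measurable sets. In the plane, for sensor sets made of balls of a common radius,
it is sufficient for $\partial_t+\Delta^2$, but not for $\partial_t+\partial_1^4+\partial_2^4$. For homogeneous symbols with
constant coefficients we identify the algebraic property that decides between the two behaviours. We also answer the question
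on the half-lines affirmatively, for all non-autonomous operators for which it was posed.

\section{Mean thickness and observability for switching sensor sets}

We work in the following setting.

\begin{hypo}\label{hyp}
Let $a$ be a homogeneous polynomial of degree $m\geq2$ in $d$ variables with complex coefficients such that $\Re a(\xi)>0$ for
$\xi\in\RR^d\setminus\{0\}$. Let $0<t_1<T$, let $\Omega_1,\Omega_2\subseteq\RR^d$ be measurable, and set
$\Omega(t)=\Omega_1$ for $0\leq t\leq t_1$ and $\Omega(t)=\Omega_2$ for $t_1<t\leq T$.
\end{hypo}

Note that $m$ is even. With $D=-\ii\nabla$ we write $A=a(D)$, $S(t)=\ee^{-tA}$, and $u(t)=S(t)u_0$. For $p,r\in[1,\infty]$ we
consider the estimate
\begin{equation}\label{OBS}\tag{OBS}
  \norm{u(T)}_{p}\leq C_{\mathrm{obs}}\,\bigl\lVert t\mapsto\norm{u(t)}_{L^p(\Omega(t))}\bigr\rVert_{L^r(0,T)}
  \quad\text{for all }u_0\in L^p(\RR^d).
\end{equation}
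A measurable set $\Omega$ is \emph{thick} if there are $L,\rho>0$ with $\abs{\Omega\cap Q}\geq\rho L^d$ for all translates $Q$
of $(0,L)^d$. A family $(\Omega(t))$ is \emph{mean thick} if such a bound holds for the time average of
$\abs{\Omega(t)\cap Q}$. Under Hypothesis~\ref{hyp}, this just means that $\Omega_1\cup\Omega_2$ is thick. We denote by
$\Omega^\eps$ the set of all $x$ with $B(x,\eps)\subseteq\Omega$.

We call the symbol $a$ \emph{composite} if
\[
  a=b^k\quad\text{with an integer $k\geq2$ and a polynomial $b$ of even degree.}
\]
For $d=1$ this means $m\geq4$. For $d\geq2$ the parity condition holds automatically, see the beginning of
Section~\ref{sec:positive}.

\begin{thm}\label{thm:positive}
Assume Hypothesis~\ref{hyp} with composite $a$. Suppose that
\begin{enumerate}
  \item[(a)] $d=1$ and $\Omega_1\cup\Omega_2$ is thick, or that
  \item[(b)] $d$ is arbitrary and $\Omega_1^\eps\cup\Omega_2$ is thick for some $\eps>0$.
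\end{enumerate}
Then \eqref{OBS} holds for all $p,r\in[1,\infty]$. The constant depends on the two sets only through the thickness parameters
and, in case (b), through $\eps$.
\end{thm}

The next result shows that the condition on the symbol, the interior condition for $d\geq2$, and the immediate handover between
the two sets are all needed.

\begin{thm}\label{thm:negative}
Let $a$, $t_1$, and $T$ be as in Hypothesis~\ref{hyp}.
\begin{enumerate}
  \item If $a$ is not composite, there are a union $\Omega_1$ of unit balls and a closed set $\Omega_2$ such that
  $\Omega_1^{1/2}\cup\Omega_2$ is thick and \eqref{OBS} fails.
  \item If $d\geq2$, there are closed sets $\Omega_1,\Omega_2$ such that $\Omega_1\cup\Omega_2$ is thick and \eqref{OBS} fails.
  \item There is a closed set $\Omega_1$ such that, for every $t_2\in(t_1,T)$, \eqref{OBS} fails for the mean thick family that
  equals $\Omega_1$ on $[0,t_1]$, $\emptyset$ on $(t_1,t_2]$, and $\RR^d\setminus\Omega_1$ on $(t_2,T]$.
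\end{enumerate}
In each case, the estimate fails for all $p,r\in[1,\infty]$.
\end{thm}

The two theorems and their proofs lead to the announced characterization.

\begin{cor}\label{cor}
Let $a$, $t_1$, and $T$ be as in Hypothesis~\ref{hyp}, and let $p\in[1,\infty)$ and $r\in[1,\infty]$. Consider the statement
\begin{equation}\label{EQ}
  \eqref{OBS}\text{ holds}\quad\Longleftrightarrow\quad\Omega_1\cup\Omega_2\text{ is thick}.
\end{equation}
It is true for all measurable $\Omega_1,\Omega_2$ if and only if $d=1$ and $m\geq4$. Moreover, in every dimension the following
are equivalent:
\begin{enumerate}
  \item[(i)] The symbol $a$ is composite.
  \item[(ii)] Statement \eqref{EQ} is true for all measurable $\Omega_1,\Omega_2$ such that $\Omega_1$ is a union of balls of a
  common positive radius.
  \item[(iii)] The equation $\partial_ty+Ay=0$ has a non-zero bounded smooth solution on $(0,\infty)\times\{\abs x>1\}$ that
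  vanishes for $t\geq1$.
\end{enumerate}
\end{cor}

The half-lines from \cite{GS} leave no unobserved interval between them. For this reason, they can be handled by a much simpler
argument that needs no algebraic condition.

\begin{proposition}\label{prop:halflines}
Let $\mathfrak a(t,\xi)=\sum_{j=0}^ma_j(t)\xi^j$, $\xi\in\RR$, with even $m\geq2$, $a_j\in L^\infty(0,T)$, and
$\Re a_m\geq c>0$. Let $0<t_1<T$, $\Omega_1=(0,\infty)$, and $\Omega_2=(-\infty,0)$. Then \eqref{OBS} holds for
$u(t)=\exp\bigl(-\int_0^t\mathfrak a(\tau,D)\dd\tau\bigr)u_0$ and all $p,r\in[1,\infty]$.
\end{proposition}

\subsection*{Discussion and extensions}

We begin with two immediate consequences.

\begin{rem}
(1) For $p=r=2$, the usual duality turns the above statements on \eqref{OBS} into statements on null-controllability of
$\partial_ty+A^*y=\1_{\Omega(T-t)}f$.

(2) By a change of the time variable, Theorems~\ref{thm:positive} and~\ref{thm:negative} extend to symbols $\beta(t)a(\xi)$ with
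a positive measurable function $\beta$ that is bounded and bounded away from zero.
\end{rem}

Next, we relate the results and their proofs to earlier work.

\begin{rem}
(1) The sufficient conditions in \cite{BEP}, \cite[Theorem~4.8]{BGST}, \cite[Example~2.5]{GS}, and \cite[Theorem~1.2]{WZ} apply
to a family as in Hypothesis~\ref{hyp} only if one of the two sets is already thick. Under mean thickness alone, Alphonse and
Martin \cite{AM} obtain, for a class of diffusive equations, a weak form of \eqref{OBS} with an additional small multiple of
$\norm{u_0}_2$ on the right-hand side. Theorem~\ref{thm:positive} has no such term.

(2) The counterexample in \cite{WZ} concerns the heat equation on the line. Theorem~\ref{thm:negative}\,(3) gives one for every
symbol in Hypothesis~\ref{hyp}, while Corollary~\ref{cor} says precisely when a single switch is enough to produce one.

(3) For the heat equation, the failure of (iii) is a special case of the backward uniqueness theorem of Escauriaza, Seregin, and
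\v Sver\'ak \cite{ESS}. For $\Delta^2$, a solution as in (iii) is obtained by reversing time in the density of the Brownian-time
process of Allouba and Zheng \cite{AZ}. The underlying link between $b(D)^k$ and time derivatives of order $1/k$, see
\cite{BMN}, also appears in Lemma~\ref{lem:past} and Proposition~\ref{prop:rigid} below.

(4) Computing the solution of one evolution equation from that of another by an integral in time is the idea of the
transmutation method \cite{Miller,EZ}. The use of Fourier transform and complex analysis to exclude null-controllable states on
unbounded domains follows Micu and Zuazua \cite{MZ}. Irreducibility enters in the same way as in theorems of Rellich type
\cite{Hormander}.
\end{rem}

\begin{example}
Let $A=(-\Delta)^k$ with $k\geq2$, and let $\ell>0$ be arbitrarily large. Let $\Omega_1$ and $\Omega_2$ consist of the balls of
radius $1/10$ around the points of $\ZZ^d$ with $x_1\geq\ell$ and $x_1\leq-\ell$, respectively. At every time a whole half-space
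is unobserved, and a wide slab is never observed at all. Nevertheless, \eqref{OBS} holds by Theorem~\ref{thm:positive}.

The validity of (ii) in Corollary~\ref{cor} is unstable under changes of the coefficients. Among the symbols
$\xi_1^4+2c\,\xi_1^2\xi_2^2+\xi_2^4$ with $c>-1$, it holds only for $c=1$, since the others have no repeated factor.
\end{example}

\begin{rem}
For symbols that are not composite, we do not describe all observable pairs $(\Omega_1,\Omega_2)$. Lower order terms and general
time-dependent coefficients are covered only by Proposition~\ref{prop:halflines}.
\end{rem}

\section{Proof of Theorem~\ref{thm:positive}}\label{sec:positive}

We let the state $u(t_1)$ evolve under an auxiliary semigroup of order greater than one. We show that, up to a small error, this
auxiliary evolution can be computed near $\Omega_1$ from the observation before $t_1$, and on $\Omega_2$ from the observation
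after $t_1$. It is therefore seen on a fixed thick set, where the Lebeau-Robbiano strategy applies.

Throughout, $c$ and $C$ denote positive constants that may change from line to line, and powers are principal branches. The
operator $S(t)$ is the convolution with $\Phi_t=t^{-d/m}\Phi_1(t^{-1/m}\,\cdot)$, where $\widehat{\Phi_1}=\ee^{-a}$. Since
$\Re a(\xi+\ii\eta)\geq c\abs\xi^m-C\abs\eta^m$, shifting the contour in the Fourier integral gives the classical bound
\begin{equation}\label{eq:kernel}
  \abs{\Phi_t(x+\ii y)}\leq Ct^{-d/m}
  \exp\Bigl(t^{-\frac1{m-1}}\bigl(C\abs y^{\frac m{m-1}}-c\abs x^{\frac m{m-1}}\bigr)\Bigr),\quad x,y\in\RR^d.
\end{equation}
Since $\ee^{\ii\varphi}a$ is again strongly elliptic for small $\abs\varphi$, the map $t\mapsto S(t)$ is bounded and holomorphic
in operator norm on a sector around $(0,\infty)$. For Fourier multipliers we use
\begin{equation}\label{eq:multiplier}
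  \norm{\varphi(D)}_{L^p\to L^p}\leq\norm{\mathcal F^{-1}\varphi}_1\leq C\sum_{\abs\mu\leq d+1}\norm{\partial^\mu\varphi}_1,
\end{equation}
where the middle term is invariant under dilations of $\varphi$.

Let $a=b^k$ with $k\geq2$. Then $b$ is homogeneous of degree $n=m/k$. Set
\[
  \Gamma\coloneqq\Bigl\{z\neq0:\abs{\arg z}<\frac\pi{2k}\Bigr\},\qquad\omega\coloneqq\ee^{2\pi\ii/k}.
\]
On $\RR^d\setminus\{0\}$, the polynomial $b$ takes values in the disjoint sectors $\omega^l\Gamma$. If $d\geq2$, only one of
them occurs by connectedness, which forces $n$ to be even. If $d=1$ and $n$ is even, again only one occurs. Multiplying $b$ by a
root of unity, we may choose which one. In this section we arrange that
\[
  b(\RR^d\setminus\{0\})\subseteq\omega\Gamma,
\]
and we write $B=b(D)$. The point is that the sector $\Gamma$ is then free of values of $b$. We fix $\alpha$ and $\vartheta$ with
\[
  \frac12<\alpha<\frac k{2k-1},\qquad0<\vartheta<\frac\pi{2k},\qquad\alpha(\pi-\vartheta)<\frac\pi2,
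\]
and note that $\gamma\coloneqq\alpha n>1$.

\begin{lemma}\label{lem:E}
For every $\delta>0$ there is an entire function $E$ with
\begin{equation}\label{eq:E}
  \abs{E(z)}\leq C\exp\bigl(\delta\1_\Gamma(z)\Re z^k-3\abs z^\alpha\bigr),\quad z\in\CC,
\end{equation}
such that $E(x)\geq c\,\ee^x$ and $0\leq E'(x)\leq C(1+x)^kE(x)$ for $x\geq0$.
\end{lemma}

\begin{proof}
Let $k'=k/(k-1)$. Since $k'/(1+k')=k/(2k-1)$, there is $\beta\in(1,k')$ with $\alpha'\coloneqq\beta/(1+\beta)>\alpha$. Put
$\varphi_0=\pi/(2k')=\pi/2-\pi/(2k)$, choose $\varphi_1\in(\varphi_0,\pi/(2\beta))$, and choose $\zeta_0>0$ with
$\arg(\zeta_0+\ee^{\ii\varphi_1})<\varphi_0$. Define
\[
  E(z)\coloneqq\int_0^\infty\exp\bigl(z\zeta-\zeta^{-\beta}-M(\zeta+\zeta_0)^{k'}\bigr)\dd\zeta .
\]
By Young's inequality, $\abs{E(z)}\leq C\ee^{\delta\abs z^k/2}$ if $M$ is large. Restricting the integral to $[1,2]$ gives
$E(x)\geq c\,\ee^x$. Since $\log E$ is increasing and convex on $\RR$, we have
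$0\leq E'(x)/E(x)\leq\log E(x+1)-\log E(x)\leq C(1+x)^k$.

Let $\pi/(2k)\leq\arg z\leq\pi$. We replace the path of integration by the segment $[0,\ee^{\ii\varphi_1}]$ followed by the ray
$\ee^{\ii\varphi_1}+\ee^{\ii\varphi_0}[0,\infty)$. On the new path,
\[
  \Re(z\zeta)\leq-c\abs z\min\{1,\abs\zeta\},\quad
  \Re\zeta^{-\beta}\geq c\abs\zeta^{-\beta},\quad
  \Re(\zeta+\zeta_0)^{k'}\geq c\abs\zeta^{k'-1}.
\]
The change of path is justified by Cauchy's theorem for $\arg z\geq3\pi/4$, and by analytic continuation and continuity for the
remaining $z$. As $\abs z\abs\zeta+\abs\zeta^{-\beta}\geq\abs z^{\alpha'}$, we obtain
$\abs{E(z)}\leq C\exp(-c\abs z^{\alpha'})$. By symmetry, this holds for all $z\notin\Gamma$.

Finally, $E(z)\exp(-\delta z^k+6z^\alpha)$ is bounded on $\partial\Gamma$ and on $(0,\infty)$. It has order at most $k$ in the
two halves of $\Gamma$, which have opening $\pi/(2k)$. By the Phragm\'en-Lindel\"of principle it is bounded on $\Gamma$, where
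$\Re z^\alpha\geq\abs z^\alpha/2$. This proves \eqref{eq:E}.
\end{proof}

For functions $h$ with this kind of growth, $h(B)u(t_1)$ is a spatially local expression in the past of $u$.

\begin{lemma}\label{lem:past}
Let $h$ be entire with $\abs{h(z)}\leq C_0\exp(\delta\1_\Gamma(z)\Re z^k-c_0\abs z^\alpha)$. Then there are
$\theta_0,\dots,\theta_{k-1}\in C^\infty(\RR)$, supported in $[0,\delta]$, such that
\[
  h(z)=\sum_{j=0}^{k-1}z^j\int_0^\delta\theta_j(t)\ee^{tz^k}\dd t
  \quad\text{and}\quad
  \norm{\theta_j^{(l)}}_\infty\leq C^{l+1}\,l!^{k/\alpha},\quad l\in\NN_0,
\]
where $C$ depends only on $C_0$, $c_0$, $\delta$, $k$, and $\alpha$.
\end{lemma}

\begin{proof}
Sorting the power series of $h$ gives $h(z)=\sum_{j<k}z^jf_j(z^k)$ with entire functions $f_j$ that satisfy
$z^jf_j(z^k)=k^{-1}\sum_{l<k}\omega^{-jl}h(\omega^lz)$. Hence,
$\abs{f_j(\sigma)}\leq C\exp(\delta(\Re\sigma)_+-c_0\abs\sigma^{\alpha/k})$. By the Paley-Wiener theorem, the functions
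$\theta_j(t)=(2\pi)^{-1}\int_\RR f_j(\ii y)\ee^{-\ii ty}\dd y$ have the stated properties.
\end{proof}

For a parameter $R\geq1$ and $s\geq0$, we now define
\[
  w_s(z)\coloneqq\exp\bigl(-s(R-z)^\alpha\bigr),\quad z\in\CC\setminus[R,\infty),\qquad V(s)\coloneqq w_s(B).
\]
By the choice of $\vartheta$ we have, with $c$ independent of $R$,
\begin{equation}\label{eq:sector}
  \Re(R-z)^\alpha\geq c(R+\abs z)^\alpha\quad\text{if }\abs{\arg z}\geq\vartheta\text{ or }z=0.
\end{equation}

\begin{lemma}\label{lem:aux}
Let $\Omega$ be thick. There is $C_*$, independent of $R$ and depending on $\Omega$ only through its thickness parameters, such
that
\[
  \norm{V(2)v}_p\leq C_*\sup_{s\in[1,2]}\norm{V(s)v}_{L^p(\Omega)}\quad\text{for all }v\in L^p(\RR^d).
\]
\end{lemma}

\begin{proof}
The semigroup $V$ is norm continuous for $s>0$. By \cite[Theorem~2.2 and Remark~3.1]{GS}, the claim follows once we have
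$\norm{V(s)}\leq M$ and operators $P_\lambda$, $\lambda>0$, with
\[
  \norm{P_\lambda v}_p\leq d_0\ee^{d_1\lambda}\norm{P_\lambda v}_{L^p(\Omega)},\qquad
  \norm{(1-P_\lambda)V(s)}\leq d_2\max\{1,s^{-d/\gamma}\}\,\ee^{-d_3\lambda^\gamma s},
\]
where $\gamma>1$. The resulting constant depends only on the parameters in these bounds.

Take $\chi\in C_c^\infty(B(0,2))$ with $\chi=1$ on $B(0,1)$, and let $P_\lambda=\chi(D/(1+\lambda))$. The first inequality is
Kovrijkine's form of the Logvinenko-Sereda theorem \cite{Kovrijkine}. With $\langle\xi\rangle=R^{1/n}+\abs\xi$,
\eqref{eq:sector} and the chain rule give, uniformly in $R$ and $s$,
\[
  \abs{\partial^\mu(w_s\circ b)}\leq C_\mu\langle\xi\rangle^{-\abs\mu}\ee^{-cs\langle\xi\rangle^\gamma},\qquad
  \abs{\partial^\mu(w_s\circ b-1)}\leq C_\mu s\langle\xi\rangle^{\gamma-\abs\mu}.
\]
The second inequality thus follows from \eqref{eq:multiplier} by integrating over $\abs\xi\geq\lambda$.

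To bound $V(s)$, let $\chi_j=\chi(2^{-j}R^{-1/n}\,\cdot)$ for $j\geq0$, $\chi_{-1}=0$, and $x_j=s(2^jR^{1/n})^\gamma$. After a
dilation, \eqref{eq:multiplier} shows that the multipliers $(\chi_j-\chi_{j-1})(w_s\circ b)$ and
$(\chi_j-\chi_{j-1})(w_s\circ b-1)$ have norms at most $C\ee^{-cx_j}$ and $Cx_j$, respectively. We sum the former over $x_j>1$
and the latter over $x_j\leq1$. What remains of $w_s\circ b$ is a single $\chi_j$, so that $\norm{V(s)}\leq C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
By H\"older's inequality, it suffices to treat $r=1$. Fix $u_0\in L^p(\RR^d)$ and set
\[
  v=u(t_1),\quad\delta=\tfrac12\min\{t_1,T-t_1\},\quad
  M_1=\int_0^{t_1}\norm{u(t)}_{L^p(\Omega_1)}\dd t,\quad M_2=\int_{t_1}^T\norm{u(t)}_{L^p(\Omega_2)}\dd t.
\]
In case (b), let $\Omega^*=\Omega_1^\eps$. In case (a), with thickness parameters $L$ and $\rho$, let $\Omega^*$ be the union of
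those intervals $I=[iL,(i+1)L]$, $i\in\ZZ$, for which $\abs{I\cap\Omega_1}\geq\rho L/2$. In both cases,
$\Omega^*\cup\Omega_2$ is thick. All constants below are uniform in $s\in[1,2]$, and a dependence on $R$ is indicated.

\smallskip
\emph{Step 1: An entire approximation of $w_s$.}
With $E$ from Lemma~\ref{lem:E}, put
\[
  \phi_s(x)=\1_{(R,\infty)}(x)\frac{w_s(x+\ii0)-w_s(x-\ii0)}{E(x)},\qquad
  q_s(z)=\frac{E(z)}{2\pi\ii}\int_R^\infty\frac{\phi_s(x)}{x-z}\dd x .
\]
We have $\abs{\phi_s(x)}\leq C\exp(2(x-R)^\alpha-x)$ for $x>R$, so that $\norm{\phi_s}_1\leq C\ee^{-R}$. By the bound on $E'/E$,
the density $\phi_s$ is also uniformly H\"older continuous on $\RR$. By the Plemelj-Privalov theorem, its Cauchy integral is
bounded, has continuous boundary values from both sides, and jumps by $\phi_s$ across the real axis. Hence,
$h_s\coloneqq w_s-q_s$ extends to an entire function. It satisfies the hypothesis of Lemma~\ref{lem:past} with constants
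depending on $R$. Indeed, the required bound for $q_s$ is \eqref{eq:E}. For $w_s$ it follows from \eqref{eq:sector} if
$\abs{\arg z}\geq\vartheta$, and from $\Re z^k\geq c\abs z^k$ otherwise.

The set of points at distance at most $1$ from $b(\RR^d)$ meets $\Gamma$ in a bounded set. For large $R$, it has distance at
least $1$ from $[R,\infty)$. On this set, therefore,
\[
  \abs{q_s(z)/w_2(z)}\leq C\ee^{-R}\,\ee^{-3\abs z^\alpha}\,\ee^{2R^\alpha+2\abs z^\alpha}
  =C\ee^{2R^\alpha-R}\,\ee^{-\abs z^\alpha}.
\]
Cauchy's estimates and \eqref{eq:multiplier} now give
\begin{equation}\label{eq:error}
  \norm{q_s(B)v}_p\leq C\ee^{2R^\alpha-R}\norm{V(2)v}_p.
\end{equation}

\smallskip
\emph{Step 2: The first sensor set.}
Apply Lemma~\ref{lem:past} to $h_s$, insert $z=b(\xi)$, and multiply by $\ee^{-t_1a(\xi)}$. This yields
\[
  h_s(B)v=\sum_{j<k}B^jU_j,\qquad U_j\coloneqq\int_0^\delta\theta_j(t)u(t_1-t)\dd t.
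\]
Integration by parts in $t$ gives the pointwise bounds
\begin{equation}\label{eq:gevrey}
  \abs{A^lU_j(x)}\leq C_R^{l+1}\,l!^{k/\alpha}\int_0^{t_1}\abs{u(t,x)}\dd t,\quad l\in\NN_0.
\end{equation}
Note that $B^j$ has order less than $m$. We claim that
\begin{equation}\label{eq:first}
  \norm{h_s(B)v}_{L^p(\Omega^*)}\leq C_RM_1.
\end{equation}

In case (b), let $\Psi=\int_0^\infty\ee^{-t}\Phi_t\dd t$. This is a fundamental solution of $1+A$ that belongs to
$W^{m-1,1}(\RR^d)$ and is smooth away from $0$. If $\chi\in C_c^\infty(B(0,\eps))$ equals $1$ near $0$, then
$(1+A)(\chi\Psi)$ is the sum of the Dirac measure and some $\tilde\chi\in C_c^\infty(B(0,\eps))$. Thus,
\[
  B^jU_j=B^j(\chi\Psi)*(U_j+AU_j)-B^j\tilde\chi*U_j.
\]
Both kernels are integrable and supported in $B(0,\eps)$, so that \eqref{eq:first} follows from \eqref{eq:gevrey} with $l=0,1$.

In case (a), $A$ is a non-zero multiple of $\partial_x^m$. Choose $\kappa\in(1/\gamma,1)$, so that $m\kappa>k/\alpha>1$. By
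\eqref{eq:kernel} and Cauchy's estimates, $U_j$ is entire with $\norm{U_j^{(l)}}_\infty\leq C_R^{l+1}l!^{1/m}\norm{u_0}_p$.
Hence, Lemma~\ref{lem:line} in the appendix applies on every interval $I$ from the definition of $\Omega^*$. Together with
\eqref{eq:gevrey} and $(ml)!\geq l!^m$, it gives
\[
  \norm{B^jU_j}_{L^p(I)}\leq C_R\int_0^{t_1}\norm{u(t)}_{L^p(I\cap\Omega_1)}\dd t.
\]
Taking the $\ell^p$-norm over these intervals and using Minkowski's inequality proves \eqref{eq:first}.

\smallskip
\emph{Step 3: The second sensor set.}
We have $w_s\circ b=f_s\circ a$ on $\RR^d$ with $f_s(\sigma)=w_s(\omega\sigma^{1/k})$. The function $f_s$ is holomorphic for
$\abs{\arg\sigma}<\pi$, where $\abs{f_s(\sigma)}\leq\exp(-c\abs\sigma^{\alpha/k})$ by \eqref{eq:sector} and
$\abs{f_s(\sigma)-f_s(0)}\leq C_R\abs\sigma^{1/k}$. Let $\eta_s(t)=(2\pi\ii)^{-1}\int\ee^{t\sigma}f_s(\sigma)\dd\sigma$, where
the path runs upwards along the rays $\arg\sigma=\pm3\pi/4$. Replacing $f_s$ by $f_s-f_s(0)$ does not change the integral. It
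follows that $\abs{\eta_s(t)}\leq C_R(1+t)^{-1-1/k}$. By Cauchy's formula, $f_s$ is the Laplace transform of $\eta_s$, so that
\begin{equation}\label{eq:subordination}
  V(s)v=\int_0^\infty\eta_s(t)S(t)v\dd t.
\end{equation}

Fix an open sector around $(0,\infty)$ on which $S$ is bounded and holomorphic. For all $N>2\delta$ and $\epsilon>0$ there is
$C_{N,\epsilon}$ such that every bounded holomorphic function $F$ on this sector, with values in a Banach space, satisfies
\[
  \sup_{\delta\leq t\leq N}\norm{F(t)}\leq C_{N,\epsilon}\int_0^\delta\norm{F(t)}\dd t+\epsilon\sup\norm F.
\]
For scalar functions this follows by contradiction from Montel's theorem and the identity theorem. The general case follows by
applying a norming functional. We use this for $F(t)=\1_{\Omega_2}S(t)S(\delta)v$, split \eqref{eq:subordination} at $2\delta$
and $N$, and take $N$ large. Since $\ee^{-\delta a}/(w_2\circ b)$ is a Schwartz function, we also have
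\begin{equation}\label{eq:smoothing}
  \norm{S(\delta)v}_p\leq C_R\norm{V(2)v}_p.
\end{equation}
Altogether, for every $\epsilon>0$,
\begin{equation}\label{eq:second}
  \norm{V(s)v}_{L^p(\Omega_2)}\leq C_{R,\epsilon}M_2+\epsilon\norm{V(2)v}_p.
\end{equation}

\smallskip
\emph{Step 4: Conclusion.}
Lemma~\ref{lem:aux} for $\Omega=\Omega^*\cup\Omega_2$, combined with \eqref{eq:error}, \eqref{eq:first}, and \eqref{eq:second},
yields
\[
  \norm{V(2)v}_p\leq C_{R,\epsilon}(M_1+M_2)+C_*\bigl(C\ee^{2R^\alpha-R}+\epsilon\bigr)\norm{V(2)v}_p.
\]
Since $\alpha<1$ and $C_*$ does not depend on $R$, we can fix $R$ and $\epsilon$ such that the last term is absorbed. By
\eqref{eq:smoothing}, we obtain $\norm{u(T)}_p\leq C\norm{S(\delta)v}_p\leq C_{\mathrm{obs}}(M_1+M_2)$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:negative} and Corollary~\ref{cor}}

The preceding proof relied on a component of $\{\xi\in\CC^d:\Re a(\xi)>0\}$ that contains no real point. On the other
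components, growth like that of $E\circ b$ is impossible.

\begin{lemma}\label{lem:growth}
Let $G$ be entire on $\CC^d$ and polynomially bounded on $\RR^d$, and suppose that
$\abs{G(\xi)}\leq C_0\exp(\delta(\Re a(\xi))_++C_0\abs\xi)$. If $\Re a(\xi)>0$, put $\eta=a(\xi)^{-1/m}\xi$ and
$H_\xi(\sigma)=G(\sigma^{1/m}\eta)$.
\begin{enumerate}
  \item[(a)] For real $\xi\neq0$, we have $\abs{H_\xi(\sigma)}\leq C_\xi\exp(C_\xi\abs\sigma^{1/m})$ on $\Re\sigma\geq0$.
  \item[(b)] On every component of $\{\Re a>0\}$ that meets $\RR^d$, we have $\abs{G(\xi)}\leq C_0\ee^{2C_0\abs\xi}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $a(\sigma^{1/m}\eta)=\sigma$. Hence, $\tilde H_\xi(\sigma)=H_\xi(\sigma)\exp(-2C_0\abs\eta\sigma^{1/m})$ is bounded by
$C_0\ee^{\delta\Re\sigma}$ on $\Re\sigma\geq0$. For real $\xi$, it is also bounded on the ray through $a(\xi)$, where
$\sigma^{1/m}\eta$ is real. This ray divides the half-plane into two sectors of opening less than $\pi$, so that (a) follows
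from the Phragm\'en-Lindel\"of principle.

For (b), let $F_\xi(\sigma)=H_\xi(\sigma)\exp(-\sigma^{3/4})$. For each $t>0$, the function
\[
  \xi\mapsto\int_{\ii\RR}F_\xi(\sigma)\ee^{-t\sigma}\dd\sigma
\]
is holomorphic on $\{\Re a>0\}$, because $1/m<3/4$. By (a) and Cauchy's theorem it vanishes for real $\xi\neq0$. It therefore
vanishes on every component that meets $\RR^d$. Let $\xi$ belong to such a component. By the Paley-Wiener theorem,
$F_\xi|_{\ii\RR}$ is the boundary function of an element of the Hardy space $H^2$ of the right half-plane. Since also
$\ee^{-\delta\sigma}F_\xi\in H^2$, uniqueness of boundary values shows that this element is $F_\xi$. Having bounded boundary
values, $F_\xi$ is bounded. Thus, $\tilde H_\xi$ has order at most $3/4$ in the half-plane, and the Phragm\'en-Lindel\"of
principle gives $\abs{\tilde H_\xi}\leq C_0$. It remains to take $\sigma=a(\xi)$.
\end{proof}

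Identity \eqref{eq:null} below says that the state $g$ is steered to zero by a control supported in $K$.

\begin{proposition}\label{prop:rigid}
Let $K\subseteq\RR^d$ be compact, $\nu$ a complex measure on $[0,\delta]\times K$, and $g$ a tempered distribution with
$\abs{\langle g,\psi\rangle}\leq C\norm\psi_p$ for some $p\in[1,\infty]$ and all $\psi\in\cS(\RR^d)$. Suppose that, in the sense
of distributions,
\begin{equation}\label{eq:null}
  \hat g(\xi)=\int\ee^{\tau a(\xi)-\ii\xi\cdot x}\dd\nu(\tau,x).
\end{equation}
Then $\supp g\subseteq K$ in each of the following cases:
\begin{enumerate}
  \item $a$ is not composite and $K$ is a ball.
  \item $d\geq2$ and $K\subseteq\mathcal C^d$ for a closed nowhere dense set $\mathcal C\subseteq\RR$.
  \item $\nu$ is supported in $\{\tau\geq\tau_0\}$ for some $\tau_0>0$. In this case, $g=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
We start with (3). The right-hand side $G$ of \eqref{eq:null} is entire, and it is polynomially bounded on $\RR^d$ by
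Lemma~\ref{lem:tempered}. For real $\xi\neq0$ and $\eta$ as above, consider $G(z^{2/m}\eta)$ on $\Re z\geq0$. It is of exponential
type for $\abs{\arg z}\leq\pi/4$ by Lemma~\ref{lem:growth}\,(a). For the remaining $z$, it is bounded by
$C\exp(\tau_0\Re z^2+C\abs z^{2/m})$. A function of exponential type in a half-plane that decays exponentially along the boundary
vanishes, by Carlson's theorem \cite[\S5.8]{Titchmarsh}. Hence, $G(\xi)=0$, and so $g=0$.

For (1) and (2), we write $a=b^k$ as follows. If $d=1$, so that $m=2$, take $k=1$. If $d\geq2$, take $k\geq1$ maximal. In case
(1) we thus have $k=1$. We define $\Gamma$, $n$, and $B$ as before, but now normalize $b$ by
$b(\RR^d\setminus\{0\})\subseteq\Gamma$.

\smallskip
\emph{Step 1: Every component of $\mathcal O\coloneqq\{\xi\in\CC^d:b(\xi)\in\Gamma\}$ meets $\RR^d$.}
For $d=1$, the set $\mathcal O$ consists of two sectors, each containing a real half-line. For $d\geq2$, the polynomial $b$ is
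not a proper power. Hence, $X^n-b$ is irreducible over the field $\CC(\xi)$, see \cite[Chapter~VI, Theorem~9.1]{Lang}. It is then
irreducible in $\CC[\xi,X]$, and so is its dehomogenization $1-b$ in $\CC[\xi]$. The variety $\{b=1\}$ is therefore connected,
and so is $\mathcal O=\{\lambda\eta:\lambda\neq0,\ \abs{\arg\lambda}<\pi/(2m),\ b(\eta)=1\}$.

\smallskip
\emph{Step 2: Time averages of the controlled solution.}
Let $\mathcal T$ be the space of smooth functions on $[0,\delta]$ that vanish near $0$. For $\theta\in\mathcal T$, put
\begin{equation}\label{eq:Y}
  Y_\theta=\int_0^\delta\theta(t)S(t)g\dd t-\int_0^\delta\theta(t)\int_{\{\tau<t\}}\Phi_{t-\tau}(\,\cdot-x)\dd\nu(\tau,x)\dd t.
\end{equation}
By \eqref{eq:kernel}, the first term is real analytic with bounded derivatives, and the second is real analytic outside $K$. The
second term also belongs to $W^{m-1,1}(\RR^d)$, because $\norm{\partial^\mu\Phi_t}_1=Ct^{-\abs\mu/m}$. By \eqref{eq:null},
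\begin{equation}\label{eq:Yhat}
  \widehat{Y_\theta}(\xi)=\int\Bigl(\int_0^\tau\theta(t)\ee^{(\tau-t)a(\xi)}\dd t\Bigr)\ee^{-\ii\xi\cdot x}\dd\nu(\tau,x).
\end{equation}
Let $J$ be the Riemann-Liouville derivative of order $1/k$ based at $0$. It maps $\mathcal T$ into itself, satisfies
$J^k\theta=\theta'$, and multiplies Laplace transforms by $\sigma^{1/k}$. Define
\[
  Z_\theta\coloneqq\sum_{j=0}^{k-1}B^{k-1-j}Y_{J^j\theta}.
\]
Since $B^{k-1}$ has order at most $m-2$, the tempered distribution $Z_\theta$ belongs to $W^{1,1}_{\mathrm{loc}}$. It is real
analytic outside $K$.

\smallskip
\emph{Step 3: $Z_\theta$ vanishes outside $K$.}
By \eqref{eq:Yhat}, we have $\widehat{Z_\theta}(\xi)=\int\Xi(\tau,b(\xi))\ee^{-\ii\xi\cdot x}\dd\nu(\tau,x)$ with
\[
  \Xi(\tau,z)=\sum_{j<k}z^{k-1-j}\int_0^\tau(J^j\theta)(t)\ee^{(\tau-t)z^k}\dd t.
\]
For $z\in\Gamma$, clearly $\abs{\Xi}\leq C(1+\abs z)^k\ee^{\delta\Re z^k}$. For $z\notin\Gamma$, extend $\theta$ to an element of
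$C_c^\infty(0,\infty)$, with Laplace transform $\Theta$. The Laplace transform of $\Xi(\cdot,z)$ is then
\[
  \frac{\Theta(\sigma)}{\sigma-z^k}\sum_{j<k}z^{k-1-j}\sigma^{j/k}=\frac{\Theta(\sigma)}{\sigma^{1/k}-z}.
\]
For $\Re\sigma\geq1$, the point $\sigma^{1/k}$ has distance at least $c/\abs\sigma$ from $\CC\setminus\Gamma$, and $\Theta$ decays
faster than every power. Inversion along $\Re\sigma=1$ shows that $\Xi$ is bounded on $[0,\delta]\times(\CC\setminus\Gamma)$.

Thus, $\abs{\widehat{Z_\theta}(\xi)}\leq C\ee^{C\abs\xi}$ outside $\mathcal O$. By Lemma~\ref{lem:tempered},
Lemma~\ref{lem:growth}\,(b), and Step~1, such a bound also holds in $\mathcal O$. By the Paley-Wiener-Schwartz theorem,
$Z_\theta$ has compact support. By analyticity, it vanishes on all unbounded components of $\RR^d\setminus K$, and there are no
other components. Indeed, in case (2) the set $\RR^d\setminus\mathcal C^d$ is a dense and connected union of hyperplanes, so that
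$\RR^d\setminus K$ is connected.

\smallskip
\emph{Step 4: Conclusion.}
In case (1), we have $Z_\theta=Y_\theta$. If $\theta\geq0$ has integral $1$ and its support shrinks to $0$, then $Y_\theta\to g$
on $\RR^d\setminus K$ by \eqref{eq:Y} and \eqref{eq:kernel}. Hence, $g$ vanishes there.

In case (2), a representative of $Z_\theta$ is continuous on almost every line parallel to the first axis, and $K$ is nowhere
dense in each of these lines. Hence, $Z_\theta=0$ for all $\theta\in\mathcal T$. With \eqref{eq:Yhat}, we conclude that
\[
  0=\widehat{Z_{J\theta}}-b\,\widehat{Z_\theta}=\widehat{Y_{\theta'}}-a\,\widehat{Y_\theta}
  =\int\theta(\tau)\ee^{-\ii\xi\cdot x}\dd\nu(\tau,x).
\]
Thus, $\nu$ is concentrated on $\{0\}\times K$, and \eqref{eq:null} gives $\supp g\subseteq K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:negative}]
In cases (1) and (2), put $t_2=t_1$. Let $\mathcal C\subseteq\RR$ be a closed, nowhere dense, $1$-periodic set of positive
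measure. For integers $N\geq2$, let $D_N=B(0,N)$ and, in the three respective cases,
\[
  K_N=\overline{B(0,N-1)},\qquad K_N=\overline{D_N}\cap\mathcal C^d,\qquad K_N=\overline{D_N}.
\]
Choose a sequence $(N_j)$ in which every $N\geq2$ occurs infinitely often. Choose points $x_j$ such that the ball $x_j+D_{N_j}$
has distance at least $j+10$ from all the others. Set
\[
  \Omega_1=\bigcup_j(x_j+K_{N_j}),\qquad\Omega_2=\RR^d\setminus\bigcup_j(x_j+D_{N_j}).
\]
These sets have the stated geometric properties. In case (3), $\Omega_2$ is the complement of $\Omega_1$ up to a null set.

Suppose that \eqref{OBS} holds for some $p$ and $r$, and hence for $r=\infty$. We apply it to $u_0(\cdot-x_j)$ with
$u_0\in\cS(\RR^d)$ and let $j\to\infty$ along the indices with $N_j=N$. This gives
\[
  \norm{u(T)}_p\leq C\sup_{0\leq t\leq t_1}\norm{u(t)}_{L^p(K_N)}+C\sup_{t_2\leq t\leq T}\norm{u(t)}_{L^p(\RR^d\setminus D_N)}
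\]
with $C$ independent of $N$. Let $T'=T-t_2$ and $\mathcal Y=C([0,T'];L^p(\RR^d\setminus D_N))$. Fix
$\varphi\in C_c^\infty(\RR^d)$ with $\langle\Phi_{T'},\varphi\rangle=1$, where the pairing is bilinear. By the theorems of
Hahn-Banach and Riesz, there are a complex measure $\mu$ on $[0,t_1]\times K_N$ and a functional $\Lambda\in\mathcal Y'$, with
$\norm\Lambda$ bounded independently of $N$, such that
\[
  \langle u(T),\varphi\rangle=\int u\dd\mu+\Lambda\bigl(u(t_2+\cdot)\bigr)\quad\text{for all }u_0\in\cS(\RR^d).
\]
Define $g$ by $\langle g,\psi\rangle=\langle S(T')\psi,\varphi\rangle-\Lambda(S(\cdot)\psi)$. Then
$\abs{\langle g,\psi\rangle}\leq C\norm\psi_p$ and $\langle g,S(t_2)u_0\rangle=\int u\dd\mu$. Taking $\hat u_0\in C_c^\infty$ and
using that $a$ is even, we obtain \eqref{eq:null}, where $\nu$ is the image of $\mu$ under $t\mapsto\tau=t_2-t$. By
Proposition~\ref{prop:rigid}, in all three cases $g$ vanishes on a non-empty open subset of $D_N$.

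On the other hand, for $x\in D_N$ let $\Pi(x)\in\mathcal Y$ be the function $t\mapsto\Phi_t(\cdot-x)$, with value $0$ at $t=0$.
By \eqref{eq:kernel}, $\Pi$ is real analytic on $D_N$, and $\norm{\Pi(0)}_{\mathcal Y}\to0$ as $N\to\infty$. On $D_N$, the
distribution $g$ therefore equals the real analytic function
\[
  g(x)=\langle\Phi_{T'}(\cdot-x),\varphi\rangle-\Lambda(\Pi(x)).
\]
This function must vanish identically, so that $1=\Lambda(\Pi(0))$. This is impossible for large $N$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
If $\Omega_1\cup\Omega_2$ is not thick, there are points $x_j$ with $\abs{(\Omega_1\cup\Omega_2)\cap B(x_j,j)}\to0$. For the
initial values $\Phi_1(\cdot-x_j)$, the left-hand side of \eqref{OBS} is a positive constant, while the right-hand side tends to
zero since $p<\infty$. Thickness is thus necessary. The first assertion now follows from Theorem~\ref{thm:positive}\,(a) and
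Theorem~\ref{thm:negative}\,(1),\,(2).

Let $\Omega_1$ be a union of balls of radius $2\eps$. Then every cube that meets $\Omega_1$ contains in its
$4\eps$-neighbourhood a ball of radius $\eps$ that lies in $\Omega_1^\eps$. Hence, if $\Omega_1\cup\Omega_2$ is thick, so is
$\Omega_1^\eps\cup\Omega_2$. The equivalence of (i) and (ii) follows from Theorem~\ref{thm:positive}\,(b) and
Theorem~\ref{thm:negative}\,(1).

Assume (i) and use the notation of Section~\ref{sec:positive}. Apply Lemma~\ref{lem:past} to $h=E$ with $\delta=1$, and let
$\hat g=E\circ b$. Then $g$ is a non-zero Schwartz function, and it is real analytic because $\gamma>1$. The function
\[
  y(t)=S(t)g-\sum_{j<k}\int_0^t\theta_j(\tau)B^j\Phi_{t-\tau}\dd\tau
\]
vanishes for $t\geq1$, as its Fourier transform shows. On $\{\abs x>1\}$, it is a bounded smooth solution that tends to $g$ as
$t\to0$. This proves (iii).

Finally, suppose that $a$ is not composite, and let $y$ be a bounded smooth solution on $(0,\infty)\times\{\abs x>1\}$ that
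vanishes for $t\geq1$. Let $t_0\in(0,1)$ and $\varrho>1$, and let $\chi$ be smooth with $\chi=0$ near $\overline{B(0,1)}$ and
$\chi=1$ outside $B(0,\varrho)$. Then $f=(\partial_t+A)(\chi y)$ is smooth and supported in $\{\abs x\leq\varrho\}$. Integrating
$\partial_t(\ee^{(t-t_0)a}\widehat{\chi y})=\ee^{(t-t_0)a}\hat f$ over $[t_0,1]$ shows that $g=\chi y(t_0)$ satisfies
\eqref{eq:null} with $\mathrm d\nu=-f(t_0+\tau,x)\dd\tau\dd x$. Proposition~\ref{prop:rigid}\,(1) with $p=1$ gives $y(t_0,x)=0$
for $\abs x>\varrho$. Hence, $y=0$, and (iii) fails.
\end{proof}

\section{Proof of Proposition~\ref{prop:halflines}}

\begin{proof}[Proof of Proposition~\ref{prop:halflines}]
It suffices to treat $r=1$. Let $M=\int_0^T\norm{u(t)}_{L^p(\Omega(t))}\dd t$, and let $p'$ be the conjugate exponent of $p$. If
$\phi\in W^{m,p'}(\RR)$ vanishes outside $\Omega_i$, then the equation shows that $t\mapsto\langle u(t),\phi\rangle$ and its
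derivative are bounded by $C\norm\phi_{W^{m,p'}}\norm{u(t)}_{L^p(\Omega_i)}$. Since $W^{1,1}$ embeds into $L^\infty$ on an
interval, we obtain
\begin{equation}\label{eq:trace}
  \abs{\langle u(t),\phi\rangle}\leq CM\norm\phi_{W^{m,p'}}
\end{equation}
for $t\in(0,t_1]$ if $i=1$, and for $t\in[t_1,T]$ if $i=2$. Splitting $\phi=\1_{\Omega_1}\phi+\1_{\Omega_2}\phi$, we see that
\eqref{eq:trace} holds at $t=t_1$ for all $\phi\in\cS(\RR)$ with $\phi(0)=\dots=\phi^{(m-1)}(0)=0$.

To remove these $m$ conditions, write $u(T)=\Phi*u(t_1)$, where $\Phi$ is a real analytic Schwartz function whose Fourier
transform has no zeros. The derivatives $\Phi,\dots,\Phi^{(m-1)}$ are linearly independent on $\RR$, and hence on $\Omega_2$.
Setting $f^\sharp(y)=\int\Phi(x-y)f(x)\dd x$, we can therefore find $f_j\in C_c^\infty(\Omega_2)$ with
$(f_j^\sharp)^{(l)}(0)=\delta_{jl}$ for $0\leq j,l<m$. By \eqref{eq:trace} at $t=T$, we have
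$\abs{\langle u(t_1),f_j^\sharp\rangle}=\abs{\langle u(T),f_j\rangle}\leq CM$. Subtracting $\sum_j\phi^{(j)}(0)f_j^\sharp$ from
$\phi$ and using $\abs{\phi^{(j)}(0)}\leq C\norm\phi_{W^{m,p'}}$, we obtain \eqref{eq:trace} at $t=t_1$ for all
$\phi\in\cS(\RR)$. For $\phi=f^\sharp$ with $f\in C_c^\infty(\RR)$, this gives
$\abs{\langle u(T),f\rangle}\leq CM\norm f_{p'}$, which is the claim.
\end{proof}

\appendix

\section{Two estimates for entire functions}

The first estimate allows us to treat arbitrary measurable sets on the line.

\begin{lemma}\label{lem:line}
Let $m\in\NN$ and $\kappa\in(0,1)$. Let $I$ be a compact interval of length $L$, and let $F\subseteq I$ be measurable with
$\abs F\geq\rho L>0$. If $U$ is entire with $\sup_l\norm{U^{(l)}}_{L^\infty(I)}/l!^\kappa<\infty$, then
\[
  \max_{j<m}\norm{U^{(j)}}_{L^\infty(I)}\leq C\,Y,\qquad
  Y\coloneqq\sup_{l\in m\NN_0}\frac{(l+1)\norm{U^{(l)}}_{L^1(F)}}{l!^\kappa},
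\]
where $C$ depends only on $m$, $\kappa$, $L$, and $\rho$.
\end{lemma}

\begin{proof}
Repeated bisection gives nested compact intervals of lengths $2^{-i}L$ in each of which $F$ has density at least $\rho$. Let
$x_*$ be their common point, and put $X=\sup_{l\geq0}\abs{U^{(l)}(x_*)}/l!^\kappa<\infty$.

Fix $0<\epsilon\leq\min\{1/2,L\}$ and $l\in m\NN_0$. One of the intervals, call it $I'$, has a length $\ell$ with
$\epsilon/2<\ell(l+1)^\kappa\leq\epsilon$. Let $Q$ be the Taylor polynomial of $U^{(l)}$ at $x_*$ of degree $m-1$. Since
$(l+j)!\leq l!\,(l+1)^jj!$, we have on $I'$
\[
  \abs{U^{(l)}-Q}\leq X\sum_{j\geq m}\frac{\ell^j(l+j)!^\kappa}{j!}\leq2X\epsilon^ml!^\kappa.
\]
For $j<m$, the inequalities of Markov and Remez therefore give
\[
  \ell^j\abs{U^{(l+j)}(x_*)}\leq C\ell^{-1}\norm Q_{L^1(F\cap I')}\leq C(\epsilon^{-1}Y+\epsilon^mX)\,l!^\kappa.
\]
We divide by $\ell^j(l+j)!^\kappa\geq(\epsilon/2)^jl!^\kappa$ and take the supremum over $l$ and $j$. This yields
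$X\leq C(\epsilon^{-m}Y+\epsilon X)$, and hence $X\leq CY$ for a suitable $\epsilon$. Since $\kappa<1$, the claim follows from the
Taylor series at $x_*$.
\end{proof}

The second estimate is used to cover all exponents $p$ in Theorem~\ref{thm:negative}.

\begin{lemma}\label{lem:tempered}
Let $G$ be entire on $\CC^d$ with $\abs{G(\xi)}\leq C\ee^{C\abs\xi^m}$. If $G|_{\RR^d}$ agrees on $C_c^\infty(\RR^d)$ with a
tempered distribution, then $G$ is polynomially bounded on $\RR^d$.
\end{lemma}

\begin{proof}
Let $\xi_0\in\RR^d$, and let $\mathcal B\subseteq\RR^d$ be the closed unit ball around $\xi_0$. For some $l$ independent of
$\xi_0$, we have $\abs{\int G\psi}\leq C(1+\abs{\xi_0})^l\norm\psi_{C^l}$ for all $\psi\in C^l(\RR^d)$ supported in $\mathcal B$.
By Cauchy's estimates, a Taylor polynomial $Q$ of $G$ at $\xi_0$ of order $N$, with $1\leq N\leq C(1+\abs{\xi_0})^m$, satisfies
$\abs{G-Q}\leq1$ on $\mathcal B$. Put $M=\max_{\mathcal B}\abs Q$ and $\chi(\xi)=(1-\abs{\xi-\xi_0}^2)_+^{l+1}$.

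Markov's inequality gives $\max_{\mathcal B}\abs{\partial^\mu Q}\leq C_\mu N^{2\abs\mu}M$. Hence,
$\norm{\chi\overline Q}_{C^l}\leq CN^{2l}M$, and $\mathcal B$ contains a ball of radius $cN^{-2}$ on which $\abs Q\geq M/2$ and
$\chi\geq cN^{-2l-2}$. It follows that
\[
  cN^{-2d-2l-2}M^2\leq\int\chi\abs Q^2\leq\Bigl\lvert\int G\chi\overline Q\Bigr\rvert+CM\leq C(1+\abs{\xi_0})^lN^{2l}M.
\]
Since $\abs{G(\xi_0)}\leq M$, this proves the claim.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AZ} H.~Allouba and W.~Zheng, \emph{Brownian-time processes: the PDE connection and the half-derivative generator},
Ann. Probab. \textbf{29} (2001).

\bibitem{AM} P.~Alphonse and J.~Martin, \emph{Approximate null-controllability with uniform cost for the hypoelliptic
Ornstein-Uhlenbeck equations}, arXiv:2201.01516.

\bibitem{BMN} B.~Baeumer, M.~M.~Meerschaert, and E.~Nane, \emph{Brownian subordinators and fractional Cauchy problems},
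Trans. Amer. Math. Soc. \textbf{361} (2009).

\bibitem{BEP} K.~Beauchard, M.~Egidi, and K.~Pravda-Starov, \emph{Geometric conditions for the null-controllability of
hypoelliptic quadratic parabolic equations with moving control supports}, C. R. Math. Acad. Sci. Paris \textbf{358} (2020).

\bibitem{BGST} C.~Bombach, F.~Gabel, C.~Seifert, and M.~Tautenhahn, \emph{Observability for non-autonomous systems},
SIAM J. Control Optim. \textbf{61} (2023).

\bibitem{EV} M.~Egidi and I.~Veseli\'c, \emph{Sharp geometric condition for null-controllability of the heat equation on
$\RR^d$ and consistent estimates on the control cost}, Arch. Math. \textbf{111} (2018).

\bibitem{EZ} S.~Ervedoza and E.~Zuazua, \emph{Sharp observability estimates for heat equations}, Arch. Ration. Mech. Anal.
\textbf{202} (2011).

\bibitem{ESS} L.~Escauriaza, G.~Seregin, and V.~\v Sver\'ak, \emph{Backward uniqueness for parabolic equations},
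Arch. Ration. Mech. Anal. \textbf{169} (2003).

\bibitem{GS} F.~Gabel and A.~Seelmann, \emph{A unified observability result for non-autonomous observation problems},
arXiv preprint, July 2023.

\bibitem{GST} D.~Gallaun, C.~Seifert, and M.~Tautenhahn, \emph{Sufficient criteria and sharp geometric conditions for
observability in Banach spaces}, SIAM J. Control Optim. \textbf{58} (2020).

\bibitem{Hormander} L.~H\"ormander, \emph{Lower bounds at infinity for solutions of differential equations with constant
coefficients}, Israel J. Math. \textbf{16} (1973).

\bibitem{Kovrijkine} O.~Kovrijkine, \emph{Some results related to the Logvinenko-Sereda theorem}, Proc. Amer. Math. Soc.
\textbf{129} (2001).

\bibitem{Lang} S.~Lang, \emph{Algebra}, 3rd ed., Springer, 2002.

\bibitem{MZ} S.~Micu and E.~Zuazua, \emph{On the lack of null-controllability of the heat equation on the half-line},
Trans. Amer. Math. Soc. \textbf{353} (2001).

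\bibitem{Miller} L.~Miller, \emph{The control transmutation method and the cost of fast controls}, SIAM J. Control Optim.
\textbf{45} (2006).

\bibitem{Titchmarsh} E.~C.~Titchmarsh, \emph{The theory of functions}, 2nd ed., Oxford University Press, 1939.

\bibitem{WWZZ} G.~Wang, M.~Wang, C.~Zhang, and Y.~Zhang, \emph{Observable set, observability, interpolation inequality and
spectral inequality for the heat equation in $\RR^n$}, J. Math. Pures Appl. \textbf{126} (2019).

\bibitem{WZ} M.~Wang and C.~Zhang, \emph{Observability from measurable sets for heat equations with bounded space-time
potentials}, arXiv:2611.16811.

\end{thebibliography}

\end{document}
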